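# The price of a soft secant condition: Sharp exponential lower bounds for soft quasi-Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soft quasi-Newton (soft QN) update of Berglund, Zhang and Johansson is positive definite on every objective, but its convergence theorems assume strong convexity and a safeguard on the penalty parameter. We determine what can be guaranteed when both are dropped. Consider soft QN with a constant penalty $\alpha$, identity initialization and a step-halving Armijo line-search with parameter $c$, applied to a function with Lipschitz gradient and initial suboptimality $\Delta$. We show that, with exact data, it reaches gradient norm $\epsilon$ in $O(e^{2\alpha\Delta/c}\epsilon^{-2})$ iterations. With a line-search tolerance matched to the noise, it amplifies bounded noise by a factor $O(e^{\alpha\Delta/c})$. Our main result is that neither exponent can be lowered. For large $\Delta$ and sufficiently small $\epsilon$ or noise, both are approached by smooth non-convex functions of two variables with a fixed Lipschitz constant. A smaller exponential lower bound holds on runs where every unit step satisfies the strong Wolfe conditions. Finally, for exact data and nondecreasing penalty schedules with $\alpha_k=o(\sum_{j<k}\alpha_j)$, arbitrarily small gradients are guaranteed if and only if $\sum_k 1/(k\alpha_k)=\infty$.

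**Keywords:** quasi-Newton methods; lower bounds; non-convex optimization; bounded noise; penalty

## 1. Introduction

Quasi-Newton methods learn curvature from gradient differences. This makes them effective on ill-conditioned problems, but it also lets misleading differences distort all later search directions. Non-convexity and noise are two sources of such differences.

On non-convex functions, BFGS can fail to approach stationarity, as shown by Dai [5] and Mascarenhas [13]. Diao [6] recently gave two-dimensional counterexamples that are bounded below and work for all strong Wolfe constants. Convergence can be restored by skipping updates [11] or by regularizing the step [8]. For bounded noise, one can lengthen the differencing interval [15, 16] or, as in the SP-BFGS method of Irwin and Haber [9], penalize violations of the secant condition.

Berglund, Zhang and Johansson [3] applied such a penalty to the log-det characterization of BFGS. The resulting soft QN update is positive definite for every penalty parameter and every gradient difference. This has made it attractive for non-convex problems, and structured variants have been developed for deep learning [10]. Its convergence theory is narrower. Theorems 4.2 and 4.3 of [3] assume strong convexity, and they restrict the penalties so that the Hessian inverse approximations obey prescribed eigenvalue bounds. The non-convex extension outlined in [3, Remark 1] also enforces such bounds. The experiments in [3], on the other hand, use a constant penalty with no safeguard. We know of no earlier non-convex complexity bound, upper or lower, for this version of the method.

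In this paper, we determine how far the theory extends in that direction. We study soft QN with $H_0=I$, a constant penalty $\alpha$ and a step-halving Armijo line-search with parameter $c$. Fix $\alpha$, $c$ and a sufficiently large Lipschitz constant, and let $\Delta$ bound the initial suboptimality. With exact data, the worst-case number of iterations needed to reach gradient norm $\epsilon$ is

$$\exp\big((2+o(1))\,\alpha\Delta/c\big)\,\epsilon^{-2}.$$

With gradient noise $e_g$, function noise $e_f>0$ and a line-search tolerance in $[e_f,2e_f]$, the smallest gradient norm that can be guaranteed is

$$\exp\big((1+o(1))\,\alpha\Delta/c\big)\,\big(e_g+\sqrt{e_f}\big).$$

In both statements, $\epsilon$ or the noise tends to zero first, and then $\Delta\to\infty$. The lower bounds (Theorem 3.4) use two variables, and the upper bounds (Theorem 4.2) hold in every dimension. Thus the safeguard is not needed for convergence, but without it there is no guarantee polynomial in $\Delta$. We also give an exponential lower bound that involves no backtracking (Theorem 3.3). For growing penalties $\alpha_k=\log^q(k+2)$, we show that the convergence guarantee survives exactly when $q\le1$ (Theorem 4.3).

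## 2. Preliminaries: the soft QN method

For $L\ge1$, let $\mathcal F(L,\Delta)$ be the set of functions $\phi:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $\phi(x_0)-\inf\phi\le\Delta$. As in [3], the algorithm observes $f=\phi+n_f$ and $g=\nabla\phi+n_g$, where $|n_f(x)|\le e_f$ and $\|n_g(x)\|\le e_g$ for all $x$. We fix $c\in(0,1)$ and a tolerance $\varepsilon_{\rm tol}\ge e_f$. By *exact data* we mean $e_f=e_g=\varepsilon_{\rm tol}=0$.

**Algorithm 1 (soft QN without safeguard).** Set $H_0=I$. For $k=0,1,\dots$, with $g_k=g(x_k)$:

1. Set $p_k=-H_kg_k$, and let $\eta_k$ be the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x_k+\eta p_k)\le f(x_k)+c\eta\, g_k^Tp_k+2\varepsilon_{\rm tol}.\tag{1}$$
2. Set $s_k=\eta_kp_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.
3. Given a penalty $\alpha_k\ge0$, put $M_k=H_k+\alpha_ks_ks_k^T$, let $\gamma_k\ge1$ solve $\gamma_k^2-\gamma_k=\alpha_ky_k^TM_ky_k$, and set
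$$H_{k+1}=M_k-\alpha_k\gamma_k^{-2}M_ky_ky_k^TM_k.$$

Step 3 is the update of [3, Theorem 3.1], and (1) is the relaxed Armijo condition of [1, 9, 3]. We write

$$B_k=H_k^{-1},\qquad \delta_k=-g_k^Ts_k=\eta_kg_k^TH_kg_k,\qquad A_k=\sum_{j<k}\alpha_j.$$

The vector $u_k=H_{k+1}y_k$ equals $M_ky_k/\gamma_k$. Hence, as noted in [3],

$$H_{k+1}=H_k+\alpha_k(s_ks_k^T-u_ku_k^T).\tag{2}$$

Two applications of the Sherman–Morrison formula, with $B_ks_k=-\eta_kg_k$, give

$$B_{k+1}=M_k^{-1}+\frac{\alpha_k}{\gamma_k}y_ky_k^T=B_k-\frac{\alpha_k\eta_k^2\,g_kg_k^T}{1+\alpha_k\eta_k\delta_k}+\frac{\alpha_k}{\gamma_k}y_ky_k^T.\tag{3}$$

The first equality implies $M_k^{-1}\preceq B_{k+1}\preceq\gamma_kM_k^{-1}$. Since $s_k^TB_ks_k=\eta_k\delta_k$, it follows that

$$\gamma_k^{-1}H_k\preceq H_{k+1}\preceq(1+\alpha_k\eta_k\delta_k)H_k.\tag{4}$$

Two special cases will be useful. If $H_ky_k=s_k$, then $\gamma_k=1+\alpha_ks_k^Ty_k$ and $u_k=s_k$, so $H_{k+1}=H_k$. If $y_k=0$, then $H_{k+1}=M_k$ and

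$$p_{k+1}=(1+\alpha_k\eta_k\delta_k)\,p_k.\tag{5}$$

## 3. Hard functions for soft QN

We work in $\mathbb R^2$ and write $x=(v,z)$. The iterates will advance steadily in $z$ while the $v$-component of the gradient alternates in sign. The steps enlarge $H_k$ in one direction, and the gradient differences enlarge $B_k$ in the other. For a constant penalty, both grow linearly in $k$, while the line-search demands a total decrease of order only $\log k$.

### 3.1 An interpolation problem and its solution

As in [4], we prescribe the iterates first and construct the function afterwards. The next lemma uses cut-off linear terms, a standard device that also appears in [12]. Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

**Lemma 3.1.** *Let $X_0,X_1,\dots$ be a finite or infinite sequence in $\mathbb R^2$ whose second coordinates $Z_i$ have gaps $d_i=Z_{i+1}-Z_i$ with $\inf_id_i>0$. Suppose that $F_i\in\mathbb R$, $G_i\in\mathbb R^2$ and $\lambda>0$ satisfy*

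$$\|G_i\|,\ \|G_{i+1}\|\le\lambda d_i,\qquad |F_{i+1}-F_i|\le\lambda d_i^2.$$

*Then there is $\phi\in C^\infty(\mathbb R^2)$ with $\phi(X_i)=F_i$, $\nabla\phi(X_i)=G_i$ and*

$$\|\nabla^2\phi\|\le C_0\lambda,\qquad \phi\ge\inf_iF_i-\sup_i\|G_i\|^2/\lambda,$$

*where $C_0$ is an absolute constant. If there is a last point $X_j$ and $G_j=0$, then $\phi=F_j$ for $z\ge Z_j-d_{j-1}/3$.*

*Proof.* Put $r_i=\|G_i\|/(3\lambda)$ and

$$\phi(x)=F_0+\sum_i(F_{i+1}-F_i)\,\omega\Big(\frac{z-Z_i}{d_i}\Big)+\sum_{i:\,G_i\ne0}\Big[1-\omega\Big(\frac{\|x-X_i\|}{r_i}\Big)\Big]G_i^T(x-X_i).$$

On $[Z_i,Z_{i+1}]$, the sum of the first two terms moves monotonically from $F_i$ to $F_{i+1}$. It is constant on the outer thirds of that interval and has second derivative $O(\lambda)$. The terms of the last sum are supported in discs of radius $r_i$, which is at most a third of each adjacent gap, so the discs are disjoint. Each of these terms has absolute value at most $\|G_i\|r_i$ and Hessian $O(\|G_i\|/r_i)=O(\lambda)$. All claims follow. ∎

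### 3.2 A trajectory that inflates both $H_k$ and $B_k$

Fix a power of two $m\ge1$, an even integer $k_0\ge0$, numbers $0<\rho\le\ell$, and positive penalties $\alpha_k$. Call an index $k$ *short* if it is even and $k\ge k_0$. Prescribe

$$\eta_k=\begin{cases}1/m&\text{if $k$ is short,}\\1&\text{otherwise,}\end{cases}\qquad a_k=(-1)^k\rho/\eta_k.$$

Start from $H_0=I$ and $g_0=(a_0,-\ell)$. Given $x_k$, $g_k$ and $H_k$, set $x_{k+1}=x_k+\eta_kp_k$ and let $g_{k+1}$ be the unique vector with

$$(g_{k+1})_1=a_{k+1},\qquad (H_kg_{k+1})_2=-\ell.\tag{6}$$

Then compute $H_{k+1}$ by the soft QN update. We track the quantities

$$b_k=(B_k)_{11},\qquad h_k=(H_k)_{22},\qquad \nu_k=(H_k)_{12}/h_k,\qquad \zeta_k=(p_k)_2.$$

Since $1/b_k$ is the Schur complement of $h_k$ in $H_k$, all $w,w'\in\mathbb R^2$ satisfy

$$w^TH_kw'=\frac{w_1w_1'}{b_k}+\frac{(H_kw)_2(H_kw')_2}{h_k}.\tag{7}$$

**Lemma 3.2.** *Let $R_k=1+\ell^2A_k$ and $t_k=\alpha_k\ell^2/R_k$. For each $\theta\in(0,\frac12]$ there is $t_*(m,\theta)\in(0,1]$ with the following property. If $t_k\le t_*$ for all $k$, then the ratios*

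$$\frac{\zeta_k}{\ell},\qquad \frac{h_{k+1}-h_k}{\alpha_k\eta_k^2\ell^2},\qquad \frac{b_{k+1}-b_k}{\alpha_k\big((a_{k+1}-a_k)^2-\rho^2\big)}\tag{8}$$

*lie in $[1-\theta,1+\theta]$ for all $k$. Moreover, $|\nu_k|\le C_m$, where $C_m$ depends only on $m$.*

*Proof.* In this proof, implied constants depend only on $m$. We use induction, starting from $\zeta_0=\ell$. Suppose that the claim on the first ratio holds up to index $k$, and the claims on the other two up to index $k-1$. Since $|a_{j+1}-a_j|\ge2\rho$ for all $j$, we have

$$0<\zeta_k\le2\ell,\qquad \frac{R_k}{2m^2}\le h_k\le2R_k,\qquad b_k\ge1+\rho^2A_k\ge\frac{\rho^2}{\ell^2}R_k.$$

By (6) and (7), both $g_k^TH_kg_k$ and $g_{k+1}^TH_kg_{k+1}$ are $O(\ell^2/R_k)$. Therefore

$$\alpha_k\eta_k\delta_k=O(t_k),\qquad \gamma_k-1\le\alpha_ky_k^TM_ky_k=O(t_k).$$

With $\|w\|_{H}^2=w^THw$, inequality (4) now gives

$$|w^T(H_{k+1}-H_k)w'|\le O(t_k)\,\|w\|_{H_k}\|w'\|_{H_k}.\tag{9}$$

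Taking $w=(0,1)$, and $w'=g_{k+1}$ or $w'=g_k$, we obtain

$$\zeta_{k+1}=\ell+O(t_k\ell),\qquad (H_{k+1}g_k)_2=-\zeta_k+O(t_k\ell).$$

The first relation at the previous index gives $\zeta_k=\ell+O(t_*\ell)$, which is also true for $k=0$. Hence $(u_k)_2=O(t_*\ell)$. By (2), (3) and $\eta_k|a_k|=\rho$,

$$h_{k+1}-h_k=\alpha_k\big(\eta_k^2\zeta_k^2-(u_k)_2^2\big),\qquad b_{k+1}-b_k=\alpha_k\Big(\frac{(a_{k+1}-a_k)^2}{\gamma_k}-\frac{\rho^2}{1+\alpha_k\eta_k\delta_k}\Big).$$

Thus $\zeta_{k+1}/\ell$ and the last two ratios in (8) are $1+O(t_*)$, with constants independent of $k$. A sufficiently small $t_*$ closes the induction.

To bound $\nu_k$, apply (9) with $w=(0,1)$ and $w'=(1,-\nu_k)$. The left side is $h_{k+1}|\nu_{k+1}-\nu_k|$, and $\|w'\|_{H_k}^2=1/b_k\le1$. Since $R_{k+1}=(1+t_k)R_k$ and $t_k\le1$,

$$|\nu_{k+1}-\nu_k|=O\big(t_kR_k^{-1/2}\big)=O\big(R_k^{-1/2}-R_{k+1}^{-1/2}\big).$$

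Summing from $\nu_0=0$ completes the proof. ∎

Under the hypothesis of the lemma, $b_k$ and $h_k$ increase from $1$. From $(g_k)_2=-\zeta_k/h_k-\nu_ka_k$ and (7), we also get

$$\rho\le\|g_k\|\le(1+C_m)m\rho+\frac{2\ell}{h_k},\qquad \delta_k=\frac{\rho^2}{\eta_kb_k}+\frac{\eta_k\zeta_k^2}{h_k}.\tag{10}$$

### 3.3 Lower bounds

Below, $L_0\ge1$ is a sufficiently large absolute constant.

#### 3.3.1 Soft QN can be exponentially slow with unit steps

**Theorem 3.3.** *There are absolute constants $t_0,\lambda_0>0$ with the following property. Let the positive penalties $\alpha_k$ be fixed in advance, and let $1\le N\le\infty$. Suppose that $\epsilon>0$ satisfies $3\epsilon^2\alpha_k\le t_0(1+3\epsilon^2A_k)$ for all $k$, and that*

$$\lambda_0\epsilon^2+5c\sum_{k<N}\frac{\epsilon^2}{1+3\epsilon^2A_k}\le\Delta<\infty.\tag{11}$$

*Then there is $\phi\in\mathcal F(L_0,\Delta)\cap C^\infty(\mathbb R^2)$ on which Algorithm 1 with exact data has $\|\nabla\phi(x_k)\|\ge\epsilon$ for all $k\le N$. For $k<N$, it has $\eta_k=1$ and $|g_{k+1}^Ts_k|\le0.6\,|g_k^Ts_k|$.*

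*In particular, if $\alpha_k\equiv\alpha$, $3\alpha\epsilon^2\le t_0$ and $6(\lambda_0+5)\epsilon^2\le\Delta$, then the number of iterations needed to reach $\|\nabla\phi(x_k)\|<\epsilon$ can exceed*

$$\frac{e^{\alpha\Delta/(2c)}-1}{3\alpha\epsilon^2}.$$

*Proof.* Use Lemma 3.2 with $m=1$, $\rho=\epsilon$, $\ell=\sqrt3\,\epsilon$, $\theta=0.01$ and $t_0=t_*(1,\theta)$. Both $b_k$ and $h_k$ lie in $[0.99R_k,1.01R_k]$, where $R_k=1+3\epsilon^2A_k$. By (7),

$$\delta_k=\frac{\epsilon^2}{b_k}+\frac{\zeta_k^2}{h_k}\in\frac{\epsilon^2}{R_k}\,[3.9,\,4.2],\qquad -g_{k+1}^Ts_k=-\frac{\epsilon^2}{b_k}+\frac{\ell\zeta_k}{h_k}\in\frac{\epsilon^2}{R_k}\,[1.9,\,2.1].$$

This proves the curvature inequality.

Apply Lemma 3.1 to the points $x_k$, $k\le N$, with gradients $g_k$ and values $F_k=-c\sum_{j<k}\delta_j$. The gaps are $\zeta_k\ge\epsilon$. By (10), $\|g_k\|\le\lambda_0\epsilon$ with $\lambda_0=C_1+5$, so we can take $\lambda=\lambda_0$. By (11), the interpolant belongs to $\mathcal F(L_0,\Delta)$. Each unit step satisfies (1), so Algorithm 1 reproduces the trajectory.

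For a constant penalty, the sum in (11) is at most $\epsilon^2+(3\alpha)^{-1}\log(1+3\alpha\epsilon^2N)$. Hence (11) holds when $N$ is the integer part of the stated bound. ∎

The example applies to any line-search that tries the unit step first and accepts it under the Armijo condition and a strong Wolfe curvature condition with constant at least $0.6$. Note also that $s_k^Ty_k>0$ throughout, so the method never observes negative curvature.

#### 3.3.2 Backtracking gives the sharp exponents

With unit steps, a fixed fraction of the decrease in $\phi$ is spent on inflating $B_k$. Short steps make this fraction negligible. Once both matrices are large, we lead the method onto a line that is almost orthogonal to the gradient.

**Theorem 3.4.** *Let $\alpha_k\equiv\alpha>0$ and $\beta\in(0,1)$. There is $\Delta_0=\Delta_0(\alpha,c,\beta)$ such that the following statements hold for each $\Delta\ge\Delta_0$, with $P=e^{\beta\alpha\Delta/c}$.*

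*(a) For every sufficiently small $\epsilon>0$, there is $\phi\in\mathcal F(L_0,\Delta)\cap C^\infty(\mathbb R^2)$ on which Algorithm 1 with exact data satisfies*

$$\|\nabla\phi(x_k)\|\ge\epsilon\qquad\text{for all }k\le\frac{P^2}{\alpha\epsilon^2}.$$

*(b) For all sufficiently small $e_g\ge0$ and $\varepsilon_{\rm tol}>0$, and every $e_f\in[0,\varepsilon_{\rm tol}]$, there are $\phi\in\mathcal F(L_0,\Delta)\cap C^\infty(\mathbb R^2)$ and smooth noise functions within these bounds for which*

$$\|\nabla\phi(x_k)\|\ge P\big(e_g+\sqrt{e_f}\big)\qquad\text{for all }k\ge0.$$

*The smallness thresholds may depend on $\alpha$, $c$, $\beta$ and $\Delta$.*

*Proof.* **Step 1: the cost of inflating the matrices.** Fix $\beta<\beta_1<\beta_2<1$. Choose a power of two $m\ge2$ so large that, with $\theta=1/(8m)$,

$$\frac{m+1}{2m^2}+\frac{(1+1/m)(1+\theta)^2}{1-\theta}\le\frac1{\beta_2}.$$

Take $\ell^2=t_*(m,\theta)/\alpha$, $\rho=\ell/((1+C_m)m^2)$, and an even $k_0\ge2m^2/(\alpha\ell^2)$. None of these choices depends on $\Delta$. Lemma 3.2 applies, and it gives $h_k\ge m^2$ for $k\ge k_0$. For such $k$ we have $|a_{k+1}-a_k|=(m+1)\rho$, and every second step is a unit step. Therefore

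$$b_{k_0+2i}\ge2i\alpha m^2\rho^2,\qquad h_{k_0+2i}\ge(1-\theta)\,i\alpha\ell^2.\tag{12}$$

By (10) and the choice of $m$,

$$\delta_{k_0+2i}+\delta_{k_0+2i+1}\le\frac{1}{\beta_2\alpha i}\qquad(i\ge1).$$

Let $K$ be the smallest even integer above $e^{\beta_1\alpha\Delta/c}$, and put $F_k=-c\sum_{j<k}\delta_j$. As $\Delta\to\infty$, the last two displays give

$$-F_K\le\frac{\beta_1}{\beta_2}\Delta+O(1),\qquad \frac1{b_{K-1}}+\frac1{h_{K-1}}=O(1/K)=o(1/P).\tag{13}$$

**Step 2: realizing the first $K$ steps.** We interpolate the following data:

- at $x_k$ for $k<K$, the value $F_k$ and the gradient $g_k$;
- at $x_K$, the value $F_K$ and gradient zero;
- at $x_k+\eta p_k$, for each short $k<K$ and $\eta\in\{2/m,4/m,\dots,1\}$, the value $F_k$ and gradient zero.

In the $z$-ordering, the trial points of a short index $k$ lie between $x_{k+1}$ and $x_{k+2}$. Indeed, the gap from the last of them to $x_{k+2}$ is

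$$\zeta_k/m+\zeta_{k+1}-\zeta_k\ge\ell\big((1-\theta)/m-2\theta\big)\ge\ell/(2m).$$

Up to $x_{k_0}$, the gaps are at least $\ell/2$, and (10) gives $\|g_k\|\le3\ell$ and $\delta_k\le5\ell^2$. From $x_{k_0}$ on, the gaps are at least $\ell/(2m)$, and (10) gives $\|g_k\|\le3\ell/m$ and $\delta_k\le5\ell^2/m^2$. Adjacent values differ by at most $\delta_k$, or by $\delta_k+\delta_{k+1}$ after the last trial point of a short $k$. Lemma 3.1 therefore applies with $\lambda=40$.

The interpolant $\phi_0$ satisfies $\phi_0\ge F_K-\ell^2$. With $r=\ell/(6m)$, it equals $F_K$ for $z\ge z_K-r$, and this half-plane contains no interpolation point other than $x_K$.

Suppose that $\varepsilon_{\rm tol}<c\min_{k<K}\delta_k$. Then each prescribed step satisfies (1), and each longer trial step violates it. Thus Algorithm 1 produces $x_0,\dots,x_K$ whenever the observed data agree with $\phi_0$ and $\nabla\phi_0$ for $z<z_K-r$ and $f(x_K)=F_K$.

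**Step 3: entering a slow line.** Let the gradient observed at $x_K$ be the vector $\bar g$ with

$$\bar g_1=\epsilon,\qquad (H_{K-1}\bar g)_2=-\epsilon.$$

From now on, $H_K$, $p_K$ and $\zeta_K$ refer to this choice. At $\epsilon=0$ we have $H_{K-1}y_{K-1}=s_{K-1}$, because $\eta_{K-1}=1$. By continuity of the update, $H_K\to H_{K-1}$ as $\epsilon\to0$. Define

$$\sigma=-\bar g^Tp_K/\zeta_K,\qquad \bar\nu=(p_K)_1/\zeta_K,$$

so that $\bar g=(\epsilon,\,-\epsilon\bar\nu-\sigma)$. As $\epsilon\to0$, we have $\zeta_K/\epsilon\to1$, the slope $\bar\nu$ converges, and by (7),

$$\sigma/\epsilon\to1/b_{K-1}+1/h_{K-1}>0.$$

By (13), taking first $\Delta$ large and then $\epsilon$ small ensures

$$0<\sigma\le\frac{\epsilon}{3P},\qquad \sigma\le\zeta_K,\qquad \sigma<r,\qquad \epsilon\le\rho.\tag{14}$$

Write $\xi=z-z_K$. Our objective is

$$\phi(x)=\phi_0(x)+\epsilon\,\omega(1+\xi/r)\sin(v-v_K-\bar\nu\xi)+E(\xi).$$

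The smooth function $E$ is chosen below. In each case it vanishes at $0$ and on $(-\infty,-\sigma]$, it satisfies $E\ge-2c/\alpha-\sigma^2$, and $|E''|$ is bounded by an absolute constant. The middle term and its first two derivatives tend to zero uniformly as $\epsilon\to0$. Together with (13), this shows that $\phi\in\mathcal F(L_0,\Delta)$ for large $\Delta$ and small $\epsilon$. Also, $\phi=\phi_0$ for $z<z_K-r$.

On the ray $\Gamma=\{x_K+tp_K:t\ge0\}$,

$$\phi=F_K+E(\xi),\qquad \nabla\phi=\bar g+\big(0,\ \sigma+E'(\xi)\big).\tag{15}$$

In particular, $\|\nabla\phi\|\ge\epsilon$ on $\Gamma$. The same holds at the earlier iterates by (10) and (14). As long as the observed gradient is $\bar g$, equation (5) keeps the iterates on $\Gamma$. A trial step that advances $\xi$ by $d$ then has $\eta\,\bar g^Tp_k=-\sigma d$.

We will build $E$ from the smooth function $\chi(u)=-u\,(1-\omega(2|u|))$. It equals $-u$ for $|u|\le\frac16$, vanishes for $|u|\ge\frac13$, and satisfies $|\chi|\le1$.

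**Step 4: proof of (a).** By (14), there is $\eta\in\{1,\frac12,\dots\}$ with $d_0:=\eta\zeta_K\in[\sigma,2\sigma)$. The number $1/\eta\le\zeta_K/\sigma$ stays bounded as $\epsilon\to0$. Define

$$\xi_0=0,\qquad \xi_{j+1}=\xi_j+d_j,\qquad d_{j+1}=(1+\alpha\eta\sigma d_j)\,d_j,\qquad J=\Big\lfloor\frac1{6\alpha\sigma^2}\Big\rfloor.$$

By (5), the $\xi_j$ are the positions visited if the gradient stays $\bar g$ and the step-size stays $\eta$. Induction gives $\sigma\le d_j\le2\sigma\exp(6\alpha\sigma^2j)\le6\sigma$ for $j\le J$. Hence $\sigma\le\xi_J\le1/(\alpha\sigma)$ for small $\epsilon$. Set

$$E(\xi)=-c\sigma\xi\;\omega\Big(1+\frac\xi\sigma\Big)\,\omega\Big(2-\frac{\xi}{\xi_J}\Big)+(1-c)\,\sigma^2\sum_{j=0}^J\chi\Big(\frac{\xi-\xi_j}{\sigma}\Big).$$

The first term equals $-c\sigma\xi$ near $[0,\xi_J]$ and vanishes outside $[-\sigma,2\xi_J]$. The terms of the sum have disjoint supports. Thus $E$ has the properties required in Step 3, and

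$$E(\xi_j)=-c\sigma\xi_j,\qquad E'(\xi_j)=-\sigma\qquad(0\le j\le J).$$

By (15), the gradient at each $\xi_j$ is $\bar g$, and the step from $\xi_j$ to $\xi_{j+1}$ satisfies (1) with equality.

It remains to check that longer steps are rejected. Let $j\le J-1/\eta$. A longer trial step lands at $\xi'=\xi_j+qd_j$ with $q\in\{2,4,\dots,1/\eta\}$. Since $0<d_{i+1}-d_i\le36\alpha\sigma^3$ for $i<J$,

$$0<\xi_{j+q}-\xi'=\sum_{i<q}(d_{j+i}-d_j)\le36\alpha\sigma^3/\eta^2<\sigma/6$$

for small $\epsilon$. So $\xi'$ lies just to the left of $\xi_{j+q}$, where the corresponding $\chi$-term is positive. Hence $E(\xi')>E(\xi_j)-c\sigma qd_j$, and (1) fails.

The algorithm therefore visits $\xi_j$ for all $j\le J-1/\eta$. By (14), $J\ge\frac32P^2/(\alpha\epsilon^2)-1$. Since $1/\eta$ is bounded, this proves (a) for small $\epsilon$.

**Step 5: proof of (b).** Put $\epsilon=P(e_g+\sqrt{e_f})$, which we may assume is positive. We will arrange that $f=F_K$ on all of $\Gamma$ and that $g=\bar g$ at each iterate on $\Gamma$. The line-search then accepts the first trial step with $c\sigma d\le2\varepsilon_{\rm tol}$. This rule and (5) determine an infinite sequence of positions $0=\xi_0<\xi_1<\cdots$ on $\Gamma$, without reference to $E$.

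If $\sigma\le e_g$, take $E=0$, $n_f=0$ and $n_g=(0,-\sigma\,\omega(1+\xi/r))$. By (15), the observed data are as required.

If $\sigma>e_g$, then $3\sigma\le e_g+\sqrt{e_f}$ implies $\sigma^2\le e_f\le\varepsilon_{\rm tol}$. A unit step advances $\xi$ by at least $\zeta_K\ge\sigma$. A step that follows a rejection advances it by more than $\varepsilon_{\rm tol}/(c\sigma)\ge\sigma$. The terms of

$$E(\xi)=\sigma^2\sum_{j\ge0}\chi\Big(\frac{\xi-\xi_j}{\sigma}\Big)$$

therefore have disjoint supports, so $|E|\le e_f$ and $E'(\xi_j)=-\sigma$. Take $n_f=-E(\xi)$ and $n_g=0$. By (15), the observed data are again as required.

In both cases all iterates from $x_K$ on lie on $\Gamma$, where $\|\nabla\phi\|\ge\epsilon$. ∎

### 3.4 Comparison with earlier examples

Gradients that alternate across an escaping path also drive Diao's BFGS counterexample [6]. That construction relies on the conjugacy produced by exact line-searches and the exact secant condition. Soft QN lacks this conjugacy, and Theorem 4.2 shows that, with exact data and a constant penalty, Algorithm 1 admits no such counterexample.

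Exponential complexity is known for trust-region methods whose model Hessians may grow linearly [7], and related slow examples appear in [14]. In those examples the growing matrices are prescribed. Here they are generated by the update itself, from the gradients of a function with a fixed Lipschitz constant.

## 4. Convergence

We now prove the matching upper bounds, for arbitrary $n$ and $\phi\in\mathcal F(L,\Delta)$.

### 4.1 Bounding the Hessian inverse approximation

The next lemma replaces the safeguard of [3, Lemma 4.1]. It shows that $H_k$ can only grow in proportion to the decrease that the line-search demands.

**Lemma 4.1.** *Let $S_k=1+\sum_{j<k}\alpha_j\|s_j\|^2$. Then $S_k\le\exp(\sum_{j<k}\alpha_j\delta_j)$. If $8e_g^2A_k\le1$, then*

$$(2L^2S_k)^{-1}I\preceq H_k\preceq S_kI.$$

*If, in addition, $\|\nabla\phi(x_k)\|\ge\epsilon>0$ and $\epsilon\ge6LS_ke_g/(1-c)$, then the line-search terminates and*

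$$\delta_k\ge\frac{(1-c)\,\epsilon^2}{16L^3S_k^2}.\tag{16}$$

*Proof.* Equation (2) always gives $H_k\preceq S_kI$. With $q_k=g_k^TH_kg_k$, it follows that $\|p_k\|^2\le S_kq_k$. Since $\eta_k\le1$, we get $\|s_k\|^2\le S_k\delta_k$ and $S_{k+1}\le(1+\alpha_k\delta_k)S_k$, which proves the first claim.

Next, $\|y_j\|^2\le2L^2\|s_j\|^2+8e_g^2$, so (3) yields

$$\|B_k\|\le1+2L^2(S_k-1)+8e_g^2A_k\le2L^2S_k.$$

Under the last hypothesis, $\|g_k\|\ge\epsilon/2$. Hence $q_k\ge\epsilon^2/(8L^2S_k)$ and $e_g\|p_k\|\le e_g\sqrt{S_kq_k}\le(1-c)q_k/2$. Lipschitz continuity of $\nabla\phi$ then gives

$$f(x_k+\eta p_k)-f(x_k)\le2e_f-\eta q_k+\tfrac12(1-c)\eta q_k+\tfrac12L\eta^2S_kq_k.$$

So (1) holds for all $\eta\le(1-c)/(LS_k)$. Thus $\eta_k\ge(1-c)/(2LS_k)$, and (16) follows from $\delta_k=\eta_kq_k$. ∎

### 4.2 Convergence guarantees

**Theorem 4.2 (Bounded penalties).** *Let $\alpha>0$, $0\le\alpha_k\le\alpha$ and $Q=e^{1+\alpha\Delta/c}$. If $\epsilon>0$ satisfies*

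$$\epsilon\ge\frac{12L^{3/2}Q}{1-c}\Big(e_g+\sqrt{\varepsilon_{\rm tol}/c}\Big),\tag{17}$$

*then Algorithm 1 reaches $\|\nabla\phi(x_k)\|<\epsilon$ for some*

$$k<N_0:=\frac{8L^3Q^2}{(1-c)\,\alpha\epsilon^2}.$$

*Proof.* If $N_0<1$, then $\epsilon^2>2L\Delta\ge\|\nabla\phi(x_0)\|^2$, and $k=0$ works. Otherwise, let $N=\lceil N_0\rceil\le2N_0$. Condition (17) gives $4N\varepsilon_{\rm tol}\le c/\alpha$ and $8e_g^2\alpha N\le1$.

Suppose that $\|\nabla\phi(x_k)\|\ge\epsilon$ for all $k<N$, and put $D_k=\sum_{j<k}\delta_j$. By (1), each completed step satisfies $\phi(x_{j+1})\le\phi(x_j)-c\delta_j+4\varepsilon_{\rm tol}$. Hence $S_k\le e^{\alpha D_k}\le Q$ for $k\le N$. Lemma 4.1 therefore applies successively for $k=0,\dots,N-1$, and

$$\frac{N(1-c)\epsilon^2}{16L^3}\le\sum_{k<N}e^{2\alpha D_k}\delta_k\le\int_0^{D_N}e^{2\alpha t}\,dt<\frac{Q^2}{2\alpha}.$$

This says $N<N_0$, a contradiction. ∎

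Letting $\beta\to1$ in Theorem 3.4 shows that neither the factor $Q^2$ in the iteration bound nor the factor $Q$ in (17) can be replaced by a smaller power of $Q$. This proves the two formulas in the introduction.

For comparison, $\alpha_k\equiv0$ is gradient descent. Taking $\alpha=c/\Delta$ in Theorem 4.2 recovers, for fixed $L$ and $c$, its familiar $O(\Delta/\epsilon^2)$ complexity and $O(e_g+\sqrt{\varepsilon_{\rm tol}})$ accuracy (cf. [2]). Soft QN retains these guarantees whenever $\alpha=O(c/\Delta)$.

Soft QN tends to BFGS as $\alpha_k\to\infty$ when $s_k^Ty_k>0$ [3, Theorem 3.2]. The next result shows how quickly a fixed schedule can approach this limit.

**Theorem 4.3 (Growing penalties).** *Consider Algorithm 1 with exact data and a positive nondecreasing schedule $(\alpha_k)$ fixed in advance.*

*(a) If $\sum_{k\ge1}1/(k\alpha_k)=\infty$, then $\inf_k\|\nabla\phi(x_k)\|=0$ for every $\phi$ that is bounded below and has a Lipschitz gradient.*

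*(b) If the sum is finite and $\alpha_k/A_k\to0$, then $\inf_k\|\nabla\phi(x_k)\|>0$ for some such $\phi\in C^\infty(\mathbb R^2)$.*

*Proof.* (a) Suppose that the gradient norms are bounded away from zero. Since $\sum_k\delta_k\le\Delta/c$, inequality (16) gives $\sum_kS_k^{-2}<\infty$. As $S_k$ is nondecreasing, $k/S_k^2$ is bounded. By Lemma 4.1,

$$\sum_{j<k}\alpha_j\delta_j\ge\log S_k\ge\tfrac12\log k-O(1).$$

The partial sums of $\alpha_j\delta_j-1/(2j+2)$ are therefore bounded below. Summation by parts with the positive nonincreasing weights $1/\alpha_j$ shows that the partial sums of $\delta_j-1/((2j+2)\alpha_j)$ are bounded below too. This contradicts $\sum_j\delta_j<\infty$.

(b) We have

$$\frac{3\epsilon^2\alpha_k}{1+3\epsilon^2A_k}\le\min\{3\epsilon^2\alpha_k,\ \alpha_k/A_k\},$$

which is at most $t_0$ for all $k$ when $\epsilon$ is small. Moreover, $A_{2k+1}\ge A_{2k}\ge k\alpha_k$, so $\sum_{k\ge1}1/A_k<\infty$. Theorem 3.3 thus applies with $N=\infty$ and a finite $\Delta$. ∎

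**Remark 1.** With exact data, the exponential factor disappears under strong convexity. If $\phi$ is $\mu$-strongly convex, then $\phi(x_{k+1})\le\phi(x_k)$ implies $\mu\|s_k\|^2\le2\delta_k$. For $\alpha_k\le\alpha$, this gives $S_k\le1+2\alpha\Delta/(c\mu)$, and Lemma 4.1 yields polynomial eigenvalue bounds with no safeguard.

## 5. Conclusion

We have determined the worst-case behavior of soft QN with a constant penalty and Armijo step-halving on smooth non-convex functions. The method finds approximately stationary points without a safeguard. In the regime of high accuracy and large $\Delta$, however, its iteration count carries the factor $e^{(2+o(1))\alpha\Delta/c}$, and small noise is amplified by $e^{(1+o(1))\alpha\Delta/c}$. The CUTEst experiments in [3] use $\alpha/c=10^{10}$, so an explanation of their good results must use more about the problems than smoothness and a bounded initial gap.

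Two restrictions leave room for further work. First, the sharp exponents concern step-halving with no curvature test and no cap on the number of halvings. For Wolfe searches that start from the unit step, Theorem 3.3 gives an exponential lower bound, but we have not determined the best exponent. Second, our trajectories are exponentially long or unbounded, so a bound on the diameter of the level sets might permit better guarantees. It would also be useful to know whether the structured updates of [10] share the same worst case.
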